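# The Spectrum of a Variance Reduced Stochastic Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for stochastic quasi-Newton methods need bounds on the eigenvalues of the inverse Hessian estimate. For full-memory BFGS these bounds are usually assumed, or enforced by changing the update. We ask what the eigenvalues are when the update is left alone, and answer this for the Vite algorithm on Gaussian least squares in high dimension $d$, with a curvature batch of size $b$ proportional to $d$. After $O(d)$ steps, the Hessian estimate has the spectrum of a sample covariance matrix of $b+d$ points, inflated by $(1+d/b)^2$. Relative to the true inverse Hessian, the extreme eigenvalues of its inverse approach $(1\pm\sqrt{d/(b+d)})^2$. This holds for every ratio $b/d$, including those for which every batch Hessian is singular. As a consequence, unregularized Vite converges at a geometric rate that, after a burn-in, does not depend on the condition number.

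## 1 Introduction

We consider the minimization of an expected loss by stochastic gradient steps multiplied by a BFGS matrix $\hat J_t$. In online BFGS (oBFGS) [1], this matrix is learned from gradient differences on a small batch. Lucchi, McWilliams and Hofmann [2] combined it with the variance reduced gradient of [3] and called the result Vite. They proved geometric convergence under the assumption

$$\gamma I\preceq \hat J_t\preceq\rho I. \tag{1}$$

They also reported that dropping the regularization that guarantees (1) made little difference, and that small curvature batches were adequate. Their analysis does not use the form of the update, so it explains neither observation.

Other work deals with (1) in three ways. The first is to assume it [4]. The second is to alter the update, by regularizing it [5] or by relaxing the secant equation and rejecting curvature pairs [6]. The third is to keep only $M$ pairs [7, 8]. The sharpest bound of this kind that we know is about $(M+1)\kappa_b^{M+1}$ for $\rho/\gamma$, where $\kappa_b$ bounds the condition number of the batch Hessians [9]. It is vacuous for unlimited memory, and also for least squares with fewer than $d$ points in a batch. Randomized BFGS converges to the inverse Hessian when its Hessian-vector products are exact [10], but that excludes sampling noise.

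In this paper we compute the constants in (1), measured against the true Hessian $H$. For Gaussian least squares with a curvature batch of size $b$, the bounds

$$\Big(1-\sqrt{\tfrac{d}{b+d}}\Big)^2H^{-1}\preceq \hat J_t\preceq\Big(1+\sqrt{\tfrac{d}{b+d}}\Big)^2H^{-1}$$

hold asymptotically, and both are attained. We also find the distribution of the eigenvalues in between. The upper constant is below $4$ however small $b/d$ is. To our knowledge, this is the first limiting spectral law for a stochastic BFGS matrix updated along the algorithm's own steps.

The proof draws on three existing tools. We add the logarithmic energy of random matrix theory [11] to the trace-determinant potential of Byrd and Nocedal [12], and show that BFGS decreases the sum. We then exclude outlying eigenvalues by the barrier method of [13], in the randomized form developed for covariance matrices in [14, 15]. Those barriers only need to retreat from a growing spectrum, whereas ours must also advance.

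The next section recalls the algorithm. We then introduce the limit law and the potential, and prove the two theorems. The lemmas are proved in the Appendix.

## 2 Stochastic BFGS for least squares

### 2.1 Problem setting

Let $f(w)=\frac12\mathbb E(x^\top w-y)^2$, where $x\sim N(0,H)$ in $\mathbb R^d$, $H\succ0$, and $y$ is any square-integrable target. Let $w^*$ be the minimizer. For a batch $\mathcal A$ of independent samples, $f_{\mathcal A}$ denotes the average loss on $\mathcal A$.

### 2.2 Vite

Each epoch sets the pivot $\tilde w$ to the current iterate and computes $\nabla f(\tilde w)$. Each step draws fresh independent batches $\mathcal A$ and $\mathcal B$ and sets

$$v_t=\nabla f_{\mathcal B}(w_t)-\nabla f_{\mathcal B}(\tilde w)+\nabla f(\tilde w),\qquad w_{t+1}=w_t-\eta\hat J_tv_t,$$

$$\hat J_{t+1}=\Big(I-\frac{s\hat y^\top}{\hat y^\top s}\Big)\hat J_t\Big(I-\frac{\hat ys^\top}{\hat y^\top s}\Big)+\frac{ss^\top}{\hat y^\top s}.$$

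Here $s=w_{t+1}-w_t$ and $\hat y=\nabla f_{\mathcal A}(w_{t+1})-\nabla f_{\mathcal A}(w_t)$. The index $t$ counts steps across all epochs, and $\hat J_t$ is never reset.

### 2.3 The update in whitened coordinates

The algorithm commutes with the change of variables $w\mapsto H^{1/2}(w-w^*)$. We therefore work with $x\sim N(0,I)$, $w^*=0$, and

$$J_t=H^{1/2}\hat J_tH^{1/2},\qquad B_t=J_t^{-1}.$$

Within one step we drop $t$ and mark updated quantities by a prime. Let $b=|\mathcal A|$ and rescale $(s,\hat y)$ so that $\|s\|=1$. Splitting each sample along $s$ gives $\hat y=\sigma s+\sqrt{\sigma/b}\,g$. Conditionally on the past and on $\mathcal B$, the variables $b\sigma\sim\chi^2_b$ and $g\sim N(0,I-ss^\top)$ are independent. Since $Bs$ is parallel to $v$, the update reads

$$S=B-\frac{vv^\top}{v^\top Jv},\qquad B'=S+qq^\top,\qquad q=\sqrt\sigma\,s+\frac g{\sqrt b}. \tag{2}$$

We have $Ss=0$, and the other $d-1$ eigenvalues of $S$ interlace those of $B$.

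## 3 The limit law and its potential

Fix $r>0$, which will be the limit of $d/b$, and put

$$a=\frac r{1+r},\qquad\gamma=(1-\sqrt a)^2,\qquad\rho=(1+\sqrt a)^2.$$

Let $\mu_*$ be the Marchenko–Pastur law [16] of ratio $a$, dilated by $(1+r)^2$. Its density is

$$\varphi_*(\lambda)=\frac1{2\pi r}\sqrt{4a-(1+a-1/\lambda)^2},\qquad 1/\rho\le\lambda\le1/\gamma,$$

and $\int\lambda^{-1}d\mu_*=\int\lambda^{-2}d\mu_*=1/(1+r)$.

Write $\langle M\rangle=\operatorname{tr}M/d$. Let $\mu_t$ be the empirical eigenvalue distribution of $B_t$, and let $\operatorname{dist}$ be the Kolmogorov distance. For a matrix $B=J^{-1}$ with eigenvalue distribution $\mu$, define

$$G(z)=\int\frac{d\mu(\lambda)}{\lambda-z},\qquad c=\frac1{\langle J\rangle},\qquad p=\frac{\langle J\rangle^2}{\langle J^2\rangle},$$

$$P(z)=1-cG(z),\qquad Q(z)=1-\frac1z+rG(z).$$

We will see that a typical step multiplies the characteristic polynomial of $B$ by approximately $PQ$. For $\mu_*$ we have $c=1+r$, and the Marchenko–Pastur equation $r(1+r)zG^2+(z-1-r)G+1=0$ can be written in either of the forms

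$$P_*Q_*=1,\qquad Q_*+\frac a{Q_*}=1+a-\frac1z. \tag{3}$$

Thus $\mu_*$ is a natural equilibrium. To show that it attracts, we use the potential

$$V_\epsilon(\mu)=\frac1r\int\Big(\frac\lambda{1+r}-\log\lambda\Big)d\mu-\iint\log|\lambda-\lambda'+2i\epsilon|\,d\mu(\lambda)\,d\mu(\lambda').$$

The Marchenko–Pastur law of ratio $a<1$ is the unique probability measure on $[0,\infty)$ minimizing

$$\int\big(x/a-(1/a-1)\log x\big)d\mu-\iint\log|x-x'|\,d\mu\,d\mu;$$

see [11, Chapter 5]. By dilation, $\mu_*$ is the unique minimizer of $V_0$. We write $V_*=V_0(\mu_*)$.

The drift of $V_\epsilon$ will be

$$W_\epsilon(\mu)=\frac1r\Big(1-\frac c{1+r}+\log(cp)\Big)-\int_{\mathbb R}\varphi(x)\log\big|(PQ)(x+i\epsilon)\big|^2dx.$$

Here $\varphi(x)=\pi^{-1}\operatorname{Im}G(x+i\epsilon)$ is the density of $\mu$ convolved with a Cauchy law of scale $\epsilon$.

## 4 Analysis

We let $d\to\infty$ under the following assumptions, in which $r,k,h,\ell,\nu_0,\kappa$ are fixed.

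**A1** The batch sizes are $|\mathcal A|=b=\lceil d/r\rceil$ and $|\mathcal B|=k\ge1$.

**A2** The step size is $\eta=h/d$ with $h>0$. With $m=\lceil\ell d\rceil$, the epoch lengths either all equal $m$ or follow the geometric law used in [2]. In that case they are drawn independently, with probability proportional to $(1-\nu_0/d)^{m-i}$ at $i\in\{1,\dots,m\}$, where $\nu_0\ge0$.

**A3** The initial values satisfy $w_0\ne w^*$ and $\kappa^{-1}I\preceq J_0\preceq\kappa I$.

For a suitable multiple of the identity as $\hat J_0$, A3 holds with $\kappa$ equal to the condition number of $H$.

**Conventions.** We fix $\Lambda$ and work on a polynomial time horizon, until the spectrum of $B_t$ first leaves $[1/\Lambda,\Lambda]$. We will show that this does not happen for a suitable $\Lambda$. Error terms as $d\to\infty$ may depend on all fixed constants, including $\Lambda$ and $\epsilon$. The notation $\tilde O$ hides powers of $\log d$, and $\mathbb E_t$ conditions on the past before the batches of step $t$ are drawn.

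Random estimates hold outside events whose probability is smaller than every power of $1/d$, so they hold at all steps together. We use two standard facts.

- For a standard Gaussian vector $g$, we have $g^\top Mg=\operatorname{tr}M+\tilde O(\|M\|_F)$.
- A sum of $O(d)$ consecutive adapted terms of size $\tilde O(1)$, with polynomially bounded second moments, is within $\tilde O(\sqrt d)$ of the sum of their conditional means. This follows from truncation and Azuma's inequality.

The first lemma says that $v$ is usually close to isotropic. Let $\Delta=w_t-\tilde w$. If $\Delta\ne0$, put $\hat\Delta=\Delta/\|\Delta\|$. Splitting the samples of $\mathcal B$ along $\hat\Delta$ shows that $v$ is a multiple of

$$\hat v=g_1+\sqrt\chi\,\hat\Delta+\frac{k\,\tilde w}{\|\Delta\|\sqrt\chi}, \tag{4}$$

where $\chi\sim\chi^2_k$ and $g_1\sim N(0,I-\hat\Delta\hat\Delta^\top)$ are independent. If $\Delta=0$, then $v=\tilde w$. In both cases $v$ and $w_{t+1}$ are almost surely nonzero once $\eta\Lambda<1$, so the algorithm is well defined.

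Put $\beta=\log^{-2}d$. Call a step *settled* if $\|\Delta\|>\beta\|\tilde w\|$, and *good* if in addition $\chi\ge\beta$.

**Lemma 1.**

(a) On a good step, $\hat v^\top M\hat v=\operatorname{tr}M+\tilde O(\|M\|_F)$ for any $M$ determined by the past.

(b) On a settled step, $\mathbb E_t[\mathbf 1_{\rm good}\,\hat v\hat v^\top]\succeq(1-o(1))I$.

(c) Among any $O(d)$ consecutive steps, all but $o(d)$ are good.

The next two lemmas concern the bulk of the spectrum. Let $L(\mu)=\int\log(1+1/\lambda)\,d\mu$.

**Lemma 2.** Fix $\epsilon>0$. Every step changes $V_\epsilon$ and $L$ by $O(1/d)$. On a good step,

$$d\,\big(V_\epsilon(\mu')-V_\epsilon(\mu)\big)=W_\epsilon(\mu)+o(1),\qquad d\,\big(L(\mu')-L(\mu)\big)\le\log\frac{2+r}{e^{L(\mu)}-1}+o(1).$$

**Lemma 3.** Fix $\lambda_0>0$. Let $\mu^n$ be eigenvalue distributions supported in $[\lambda_0,\infty)$, let $\epsilon_n\to0$, and suppose that $\liminf W_{\epsilon_n}(\mu^n)\ge0$. Then $W_{\epsilon_n}(\mu^n)\to0$ and $\operatorname{dist}(\mu^n,\mu_*)\to0$. If the supports are uniformly bounded, then also $\limsup V_{\epsilon_n}(\mu^n)\le V_*$.

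The last two lemmas concern the edges. Let $u>0$ lie above the spectrum of $B$ (side $\varsigma=1$) or below it (side $\varsigma=-1$). Put $\bar u=\max(u,1)$ and

$$\Gamma=\Gamma_B(u)=\varsigma u(u-B)^{-1}\succ0,\qquad N_1=\frac{\langle\Gamma\rangle+\varsigma u\langle J\rangle}{\bar u},\qquad N_2=\frac{\varsigma(u-1)-r\langle\Gamma\rangle}{\bar u}.$$

Given a level $K$, call $u$ *admissible* if $\langle\Gamma^2\rangle\le K$. We measure outward position by $\operatorname{pos}(u)=u$ on the upper side and by $\operatorname{pos}(u)=\log(1/u)$ on the lower side. Moving outward preserves admissibility.

Given a *floor* $u_0$, the *soft edge* is the innermost admissible point at or beyond $u_0$. When the soft edge is strictly beyond the floor, $\langle\Gamma^2\rangle=K$. On the upper side we always take $K\ge8$, so $2\lambda_{\max}(B)$ is admissible. On the lower side, $\lambda_{\min}(B)\sqrt K/(1+\sqrt K)$ is admissible.

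**Lemma 4.** Fix $\alpha>0$, and suppose that $N_2\ge\alpha$ at the soft edge $u$. There is $\xi=\tilde O(1)$ such that the point at position $\operatorname{pos}(u)+\xi/d$ is admissible for $B'$. If $u$ is beyond the floor, then $\mathbb E_t\xi\le C$. If the step is also settled, then

$$\mathbb E_t\xi\le\frac r{N_2}-\frac1{\max(N_1,\alpha)}+\frac C{\langle\Gamma^3\rangle}+o(1). \tag{5}$$

The constant $C$ depends only on $r,K,\alpha$.

**Lemma 5.** Fix $\lambda_0>0$, a floor $u_0>1/\gamma$ or $0<u_0<1/\rho$ according to the side, and a level

$$K\ge\max\Big(8,\ 2\int\frac{u_0^2\,d\mu_*}{(\lambda-u_0)^2}\Big).$$

There are $\theta,\alpha,\nu>0$, depending only on $r,\lambda_0,u_0,K$, with the following property. If $B\succeq\lambda_0I$ and $\operatorname{dist}(\mu,\mu_*)\le\theta$, then $N_2\ge\alpha$ at the soft edge. If also the soft edge is beyond the floor and the step is settled, then $\mathbb E_t\xi\le-\nu$.

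Our main result is the following.

**Theorem 1.** Let A1–A3 hold and let $\delta>0$. There is $T=T(r,\kappa,\delta)$ such that, for every $D$ and all sufficiently large $d$, with probability at least $1-d^{-D}$,

$$\operatorname{dist}(\mu_t,\mu_*)\le\delta,\qquad|\lambda_{\min}(J_t)-\gamma|\le\delta,\qquad|\lambda_{\max}(J_t)-\rho|\le\delta$$

for all $t$ with $Td\le t\le d^D$.

**Remark 1.** It matters that $s$ is the algorithm's own step. The update gives

$$\operatorname{tr}J'=\operatorname{tr}J-s^\top Js+(1+g^\top Jg/b)/\sigma.$$

If $s$ were uniform on the sphere, this would have mean $(1-\frac1d)\frac{b-1}{b-2}\operatorname{tr}J+\frac b{b-2}$. The expected trace would then grow geometrically for $3\le b\le d$. The step $s\propto Jv$ favors the directions in which $J$ is too large.

**Remark 2.** The iterates enter the proof only through Lemma 1. For oBFGS with independent batches and $|\mathcal B|=1$, the gradient is a multiple of a fresh sample $x$. Lemma 1 then holds with $\hat v=x$ and every step good. So Theorem 1 also covers this method with arbitrary positive step sizes, provided that the residuals are almost surely nonzero.

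**Proof of Theorem 1.** We repeatedly use the following drift argument. Suppose that a quantity rises by at most $o(1)$ in one step, and falls by at least $\nu i/d-o(1)$ over every run of $i=O(d)$ steps spent above a threshold. Then it never exceeds the larger of its initial value and the threshold by more than $o(1)$. If it starts within $R$ of the threshold, it stays below the threshold plus $o(1)$ after $(1+R/\nu)d$ steps. By Lemma 1(c), the steps that are unsettled or not good only contribute to the $o(1)$.

*Step 1: a lower bound on $B_t$ independent of $\Lambda$.* By Lemma 2, $L$ has negative drift above $\log(4+r)$. Hence $L(\mu_t)\le A:=1+\log(4+r+\kappa)$.

Take the lower soft edge with $K=1/(16r^2)$, $\alpha=\min(\frac12,\frac1{4r})$ and a floor $u_0\le\frac14$. Since $\langle\Gamma\rangle\le\sqrt K$, we have $N_2\ge\frac12$.

The eigenvalues below $\sqrt u$ have mass at most $2A/\log(1/u)$, and the others satisfy $u/(\lambda-u)\le2\sqrt u$. Beyond the floor, Cauchy–Schwarz therefore gives

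$$N_1\le\langle\Gamma\rangle\le2\sqrt u+\sqrt{\frac{2AK}{\log(1/u)}},\qquad\langle\Gamma^3\rangle\ge\frac{K^2}{\langle\Gamma\rangle}.$$

For $u_0$ small enough in terms of $r$ and $\kappa$, the right side of (5) is at most $2r-4r+r=-r$. The drift argument gives $B_t\succeq\lambda_0I$, with $\lambda_0=\lambda_0(r,\kappa)$, up to and including the exit time.

*Step 2: there is no exit.* Take the upper soft edge with $K=8$ and $u_0=\max(2+6r,\,2/\gamma,\,\kappa)$. Again $N_2\ge\frac12$, so beyond the floor $\mathbb E_t\xi\le C_0=C_0(r)$. Let $\theta$ and $\nu$ be given by Lemma 5.

Consider a window of $T_0d$ steps starting at a time when $B\preceq u_0I$, such as time $0$. Throughout the window the soft edge is at most $2u_0+C_0T_0+1$. There is thus no exit in the window if

$$\Lambda=\max(2u_0+C_0T_0+2,\ 2/\lambda_0).$$

We now choose $T_0$, without reference to $\Lambda$, so that the soft edge returns to its floor.

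Apply Lemma 3 to distributions on $[\lambda_0,\infty)$. It gives $\nu'>0$ such that, for all small $\epsilon$, we have $W_\epsilon(\mu)\le-\nu'$ whenever $\operatorname{dist}(\mu,\mu_*)>\theta$. It also shows that $\omega_\epsilon:=\max(0,\sup_\mu W_\epsilon(\mu))$ tends to $0$ with $\epsilon$.

For $\epsilon\le\frac12$ we have $|\lambda-\lambda'+2i\epsilon|\le(1+\lambda)(1+\lambda')$, so $V_\epsilon\ge-C_1$ everywhere. At the start of the window, $V_\epsilon\le C_1+\log(1/\epsilon)$. Here $C_1=C_1(r,\kappa)$. Let $F$ be the fraction of steps in the window with $\operatorname{dist}(\mu_t,\mu_*)>\theta$. Summing Lemma 2 gives

$$\nu'F\le\omega_\epsilon+\frac{2C_1+\log(1/\epsilon)+1}{T_0}.$$

Choose $\epsilon$, and then $T_0>(8u_0+4)/\nu$, so that $F\le\nu/(4C_0+4\nu)$.

Suppose that the soft edge stayed beyond the floor during the whole second half of the window. Summing its increments from its last visit to the floor, or from the start of the window, bounds its final value by

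$$2u_0+C_0FT_0-\nu\big(\tfrac12-F\big)T_0+o(1)\le2u_0-\nu T_0/4+o(1)<0.$$

This is impossible. Hence $B\preceq u_0I$ at some time in the second half, and we start a new window there. The spectrum therefore stays in $[1/\Lambda,\Lambda]$ over the whole horizon, with $\Lambda=\Lambda(r,\kappa)$.

*Step 3: the bulk.* Fix any $\theta>0$, and consider distributions on $[1/\Lambda,\Lambda]$. We claim that there is $\zeta>0$ such that, for all small $\epsilon$,

$$V_\epsilon(\mu)\le V_*+2\zeta\quad\Longrightarrow\quad\operatorname{dist}(\mu,\mu_*)\le\theta.$$

Otherwise, take a weak limit $\mu$ of counterexamples with $\zeta,\epsilon\to0$. Each $V_\epsilon$ is weakly continuous, and $V_\epsilon$ increases to $V_0$ as $\epsilon\downarrow0$. So $V_0(\mu)\le V_*$, which forces $\mu=\mu_*$. Since $\mu_*$ has no atoms, the counterexamples converge in Kolmogorov distance, a contradiction.

By the last part of Lemma 3, for small $\epsilon$ the drift $W_\epsilon$ is at most a negative constant wherever $V_\epsilon\ge V_*+\zeta$. Lemma 2 and the drift argument give $\operatorname{dist}(\mu_t,\mu_*)\le\theta$ for all $t\ge T_1d$, where $T_1=T_1(r,\kappa,\theta)$.

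*Step 4: the edges.* For small $\delta'>0$, take the floors $1/\rho-\delta'$ and $1/\gamma+\delta'$, with $K$ and $\theta$ as in Lemma 5. By Step 3, that lemma applies at every step after $T_1d$. By Step 2, both soft edges have bounded position at that time. After a further $O(d)$ steps, the drift argument confines the spectrum of $B_t$ to $[1/\rho-2\delta',\,1/\gamma+2\delta']$.

Conversely, $\mu_*$ has positive mass within $\delta'$ of each endpoint of its support, and so does $\mu_t$ if $\theta$ is small. Taking reciprocals completes the proof. ∎

Theorem 1 replaces assumption (1), and gives a convergence rate for the unregularized algorithm.

**Theorem 2.** Let A1–A3 hold with $h=k(1+r)\gamma/4$ and $\ell\ge4/(h\gamma)$. There is $T=T(r,\kappa)$ with the following property. Let $\tilde w^{(0)},\tilde w^{(1)},\dots$ be the pivots of the epochs that start at or after step $Td$. For every $D$, all large $d$ and each $j\le d^D$, with probability at least $1-e^{-j/18}-d^{-D}$,

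$$f(\tilde w^{(j)})-f(w^*)\le2^{-j/3}\big(f(\tilde w^{(0)})-f(w^*)\big).$$

**Proof.** In whitened coordinates the suboptimality is $\|w\|^2/2$. The vector $v$ has mean $w$ and covariance $(\|\Delta\|^2I+\Delta\Delta^\top)/k$, so

$$\mathbb E_t\|w'\|^2=\|w\|^2-2\eta\,w^\top Jw+\eta^2\Big(\|Jw\|^2+\frac{\|\Delta\|^2\operatorname{tr}J^2+\|J\Delta\|^2}k\Big).$$

By Theorem 1, after $Td$ steps $\|J\|\le4$, while $\lambda_{\min}(J)$ and $\langle J^2\rangle$ are as close as we wish to $\gamma$ and $1/(1+r)$. Using $\|\Delta\|^2\le2\|w\|^2+2\|\tilde w\|^2$ and the value of $h$, we get

$$\mathbb E_t\|w'\|^2\le\|w\|^2-\frac{1.4\,h\gamma}d\big(\|w\|^2-0.4\|\tilde w\|^2\big).$$

While $\|w\|\le2\|\tilde w\|$, the increments of $\|w\|^2/\|\tilde w\|^2$ are $\tilde O(1/d)$. Unrolling the recursion, this ratio is at most $0.4+0.6e^{-1.4h\gamma i/d}+o(1)$ after $i$ steps of an epoch.

Every epoch thus multiplies the suboptimality by at most $1+o(1)$, and an epoch of length at least $m/2$ multiplies it by at most $0.44$. Each epoch has such a length with probability at least $\frac12$. By Hoeffding's inequality, at least $j/3$ of $j$ epochs do, except with probability $e^{-j/18}$. ∎

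The step size, the epoch length and the rate in Theorem 2 do not depend on $H$. The conditioning affects only the burn-in and how large $d$ must be.

## 5 Conclusion

We have determined the spectrum of the matrix that Vite learns on Gaussian least squares. Its eigenvalues remain bounded without regularization, and the limiting bounds depend only on $|\mathcal A|/d$. For $|\mathcal A|=d$, the eigenvalues of $H\hat J_t$ fill approximately $[0.086,\,2.91]$. For $|\mathcal A|=d/10$ they fill approximately $[0.0022,\,3.82]$. A small curvature batch thus shortens the steps in some directions, but lengthens none by more than a factor of four. This agrees with the two observations of [2] recalled in the introduction.

Our results concern fresh Gaussian samples, exact pivot gradients, and fixed $r$ and $\kappa$. The burn-in constant comes from compactness and is not explicit. Theorem 2 counts steps that each use order $d$ gradients, so we claim no improvement in gradient complexity over subsampled Newton methods. A finite training set, and a curvature batch that stays fixed as $d$ grows, are not covered.

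## 6 Appendix

### 6.1 Proof of Lemma 1

(a) Condition on $\chi$. On a good step, (4) writes $\hat v$ as $g_1$ plus a fixed vector of norm $\tilde O(1)$. The claim follows from Gaussian concentration.

(b) Let $n$ be a unit vector and put $\theta_1=n^\top\hat\Delta$. For some number $\theta_2$ determined by the past,

$$\mathbb E_t[\mathbf 1_{\rm good}(n^\top\hat v)^2]=\mathbb P(\chi\ge\beta)(1-\theta_1^2)+\mathbb E\big[\mathbf 1_{\chi\ge\beta}(\theta_1\sqrt\chi+\theta_2/\sqrt\chi)^2\big].$$

The minimum of the last term over $\theta_2$ is

$$\theta_1^2\Big(\mathbb E[\chi\mathbf 1_{\chi\ge\beta}]-\frac{\mathbb P(\chi\ge\beta)^2}{\mathbb E[\chi^{-1}\mathbf 1_{\chi\ge\beta}]}\Big).$$

The bracket tends to $k-(k-2)_+\ge1$.

(c) Fix an epoch, normalize $\|\tilde w\|=1$, and start from an unsettled step. While $\|\Delta\|\le1$, the increments of $\|\Delta\|^2$ and of $-\tilde w^\top\Delta$ are $\tilde O(1/d)$. Their conditional means are $O(1/d)$ and $\eta\,\tilde w^\top J(\tilde w+\Delta)$ respectively.

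The first estimate gives $c_0>0$ such that $\|\Delta\|\le1/(2\Lambda^2)$ during the next $c_0d$ steps of the epoch. The second mean is then at least $\eta/(2\Lambda)$. After $i$ of these steps,

$$\|\Delta\|\ge-\tilde w^\top\Delta\ge\frac{\eta i}{2\Lambda}-2\beta.$$

So only $O(\beta d)$ of them are unsettled.

A random epoch length takes each value with probability at most $C/d$. Hence $N$ consecutive lengths sum to at most $Td$ with probability at most $(CT)^N/N!$. Taking $N=\lceil\log d\rceil$, a window of $O(d)$ steps meets $O(\log d)$ epochs. It therefore contains $O(\beta d\log d)=o(d)$ unsettled steps. Finally, a settled step fails to be good with conditional probability $o(1)$. ∎

### 6.2 Proof of Lemma 2

By interlacing, $\operatorname{dist}(\mu,\mu')\le2/d$. The first claim follows by integration by parts.

From (2) and $Ss=0$,

$$\frac{\det(B'-z)}{\det(B-z)}=\Big(1-\frac{v^\top(B-z)^{-1}v}{v^\top Jv}\Big)\Big(1-\frac\sigma z+\frac{g^\top(S-z)^{-1}g}b\Big).$$

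On a good step this equals $P(z)Q(z)+o(1)$, by Lemma 1(a), Gaussian concentration and interlacing. We use the estimate at $z=-1$ and on the segment $[1/\Lambda,\Lambda]+2i\epsilon$, where it is uniform by a net argument. At all these points $|P|$ and $|Q|$ are bounded away from zero. In the same way,

$$\operatorname{tr}B'-\operatorname{tr}B=\|q\|^2-\frac{\|v\|^2}{v^\top Jv}=1+r-c+o(1),$$

$$\frac{\det B'}{\det B}=\frac\sigma{s^\top Bs}=\sigma\,\frac{v^\top J^2v}{v^\top Jv}=\frac{1+o(1)}{cp}.$$

Expand the double integral in $V_\epsilon(\mu')$ around $\mu$. The term quadratic in $\mu'-\mu$ is $O(d^{-2})$, by integration by parts in both variables. The linear term is

$$\frac1d\Big(\int\log|(PQ)(\lambda+2i\epsilon)|^2d\mu(\lambda)+o(1)\Big).$$

The function $\log|PQ|$ is bounded and harmonic on $\operatorname{Im}z\ge\epsilon$. By the Poisson formula, the last integral equals the one in $W_\epsilon$. This proves the formula for $V_\epsilon$.

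Finally,

$$d\,\big(L(\mu')-L(\mu)\big)=\log\big(P(-1)Q(-1)\,cp\big)+o(1).$$

We have $0<P(-1)\le1$, $0<Q(-1)\le2+r$ and $p\le1$. Jensen's inequality gives $1/c\ge e^L-1$. ∎

### 6.3 Proof of Lemma 3

We omit $n$, and evaluate $P$ and $Q$ at $z=x+i\epsilon$ inside integrals.

*Two integral bounds.* The functions $1-1/Q$ and $1/P-1$ map the upper half-plane into itself. At infinity they behave as $-(1+r)/z$ and $-c/z$. They are therefore Stieltjes transforms of positive measures of masses $1+r$ and $c$. Since $\operatorname{Im}Q\ge\pi r\varphi$ and $\operatorname{Im}P=-\pi c\varphi$, integrating their imaginary parts gives

$$\int\frac{\varphi}{|Q|^2}\le\frac1a,\qquad\int\frac\varphi{|P|^2}=1. \tag{6}$$

Near zero, $P(z)\sim-c\langle J^2\rangle z$, so the second measure has an atom of mass $cp$ at $0$. With $\mathcal I=[-\sqrt\epsilon,\sqrt\epsilon]$, it follows that

$$\int_{\mathcal I^c}\frac\varphi{|P|^2}\le1-p+O(\sqrt\epsilon). \tag{7}$$

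Because $\mu$ is supported in $[\lambda_0,\infty)$, the mass $\omega=\int_{\mathcal I}\varphi$ tends to $0$. Jensen's inequality and (6) give

$$\int_{\mathcal I}\varphi\log\frac1{a|P|^2}\le\omega\log\frac1{a\omega}=o(1).$$

*The sign of the drift.* Let $\psi(y)=y-1-\log y\ge0$. By definition,

$$W_\epsilon=-\frac1r\psi\Big(\frac c{1+r}\Big)+\frac1r\log\big((1+r)p\big)+\int\varphi\log\frac1{a|P|^2}+\int\varphi\log\frac a{|Q|^2}.$$

Remove $\mathcal I$ from the first integral, and substitute $\log y=y-1-\psi(y)$ in the last three terms. By (6) and (7), the linear parts sum to at most

$$\frac{(1+r)p-1}r+\frac{1-p}a-1+o(1).$$

This is $o(1)$, because $1/a=1+1/r$. Hence

$$W_\epsilon\le-\frac1r\psi\Big(\frac c{1+r}\Big)-\int_{\mathcal I^c}\varphi\,\psi\Big(\frac1{a|P|^2}\Big)-\int\varphi\,\psi\Big(\frac a{|Q|^2}\Big)+o(1). \tag{8}$$

Under the hypothesis, $W_\epsilon$ and the three terms containing $\psi$ all tend to zero.

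*Identification of the limit.* We conclude that $c\to1+r$, and that there are sets $\Omega_n$ with $\int_{\Omega_n}\varphi\to1$ on which $|P|^2\to1/a$ and $|Q|^2\to a$ uniformly. On these sets,

$$\Big|G(z)-\frac1{1+r}\Big|\to\frac{\sqrt a}r,\qquad\Big|G(z)-\frac{1/z-1}r\Big|\to\frac{\sqrt a}r.$$

Thus $G$ is bounded there, and $|1+a-1/z|\le2\sqrt a+o(1)$. Since $2\sqrt a<1+a$, the sets $\Omega_n$ eventually lie in a fixed compact subset of $(0,\infty)$.

For real $x\ne1/(1+a)$, the two limiting circles have equal radii and distinct real centers at distance $|1+a-1/x|/r$. A common point in the closed upper half-plane has height

$$\sqrt{\frac a{r^2}-\frac{(1+a-1/x)^2}{4r^2}}=\pi\varphi_*(x).$$

Therefore $\limsup\varphi\mathbf 1_{\Omega_n}\le\varphi_*$ almost everywhere. Dominated convergence gives $\int(\varphi\mathbf 1_{\Omega_n}-\varphi_*)_+\to0$. Comparing total masses, $\varphi\to\varphi_*$ in $L^1$. Hence $\mu^n\to\mu_*$ weakly, and so in Kolmogorov distance.

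*The energy.* Suppose that the supports are uniformly bounded. The single integral in $V_\epsilon$ then converges. The double integral equals $\iint\log|x-x'|\,\varphi(x)\varphi(x')\,dx\,dx'$.

Since $|Q|\ge\pi r\varphi$, we have $2\log_+\varphi\le\psi(a/|Q|^2)+C$. By (8), $\int\varphi\log_+\varphi$ is bounded. Young's inequality gives

$$\varphi(x')\log\frac1{|x-x'|}\le2\varphi(x')\log_+\varphi(x')+2|x-x'|^{-1/2}.$$

Multiply by $\varphi(x)$ and integrate over $|x-x'|<\theta$. Since $\varphi\to\varphi_*$ in $L^1$ and $\varphi_*$ is bounded, the result is at most $C\sqrt\theta+o(1)$.

The truncated kernel $\log\max(|x-x'|,\theta)$ is continuous and bounded below, so its integral is weakly lower semicontinuous. Letting $\theta\to0$, the lower limit of the double integral is at least its value at $\mu_*$. ∎

### 6.4 Proof of Lemma 4

Write $\tau=\langle\Gamma^3\rangle$ and $n_1=\max(N_1,\alpha)$. Note that $\|\Gamma\|\le\|\Gamma\|_F\le\sqrt{Kd}$. Applying the Sherman–Morrison formula to (2) gives

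$$\Gamma_S=\Gamma-\frac{\Gamma vv^\top\Gamma}{v^\top(\Gamma+\varsigma uJ)v},\qquad\Gamma_{B'}=\Gamma_S+\frac{\Gamma_Sqq^\top\Gamma_S}{E},\qquad E=\varsigma u-q^\top\Gamma_Sq.$$

Here $\Gamma+\varsigma uJ\succ0$ on both sides. Also $\Gamma_S=M+\varsigma ss^\top$ with $M\succeq0$ and $Ms=0$. By interlacing, $\operatorname{tr}M^j\le\operatorname{tr}\Gamma^j$ for $j\ge1$. Define

$$X=\mathbf 1_{\rm good}\,\frac{\hat v^\top\Gamma^3\hat v}{d\tau},\qquad Y=\frac{g^\top M^3g}{b\tau}.$$

Both are nonnegative and $\tilde O(1)$, and $\mathbb E_tY\le r$. On a settled step, Lemma 1(b) gives $\mathbb E_tX\ge1-o(1)$.

*The subtraction.* On a good step, Lemma 1(a) gives

$$\hat v^\top(\Gamma+\varsigma uJ)\hat v\le R:=d\bar u\,(n_1+d^{-1/4}).$$

Hence $\Gamma_S\preceq\Gamma-\Gamma\hat v\hat v^\top\Gamma/R$. The only possible negative eigenvalue of $\Gamma_S$ is $-1$, on the lower side. Monotonicity of eigenvalues gives

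$$\operatorname{tr}\Gamma_S^2\le\operatorname{tr}\Gamma^2-\frac{2\hat v^\top\Gamma^3\hat v}R+\Big(\frac{\hat v^\top\Gamma^2\hat v}R\Big)^2+\mathbf 1_{\varsigma=-1}.$$

On other steps, $\Gamma_S\preceq\Gamma$ gives the same bound without the terms in $\hat v$.

*The addition.* We have

$$E=\varsigma(u-\sigma)-g^\top Mg/b\ge\bar uN_2-\tilde O(d^{-1/2})>0.$$

Thus $\Gamma_{B'}\succeq\Gamma_S$ has at most one negative eigenvalue. Its determinant is $\varsigma u\det\Gamma_S/E>0$, so $\Gamma_{B'}\succ0$. This means that $u$ remains on the same side of the spectrum. Moreover,

$$\operatorname{tr}\Gamma_{B'}^2=\operatorname{tr}\Gamma_S^2+\frac{2(\varsigma\sigma+\tau Y)}E+\Big(\frac{q^\top\Gamma_S^2q}E\Big)^2.$$

Since $\operatorname{tr}\Gamma^4\le d\tau\sqrt{Kd}$, concentration bounds $(q^\top\Gamma_S^2q)^2$ by $C+\tilde O(\tau d^{-1/2})$. On good steps, the same bound holds for $(\hat v^\top\Gamma^2\hat v/d)^2$. Combining the two halves of the update,

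$$\operatorname{tr}\Gamma_{B'}^2-\operatorname{tr}\Gamma_B^2\le\frac{2\tau}{\bar u}\Big(\frac Y{N_2}-\frac X{n_1}+\frac C\tau+\tilde O(d^{-1/4})\Big). \tag{9}$$

If $\langle\Gamma^2\rangle<K/2$, the right side is $\tilde O(\sqrt d)$, and we can take $\xi=0$.

*The shift.* Suppose now that $\langle\Gamma^2\rangle\ge K/2$. Let $u'$ have position $\operatorname{pos}(u)+\xi/d$, for any $\xi=\tilde O(1)$. Replacing $u$ by $u'$ preserves the eigenvectors of $\Gamma$ and $M$, and multiplies their eigenvalues by $1+\tilde O(d^{-1/2})$. The estimates at $u$ therefore imply, simultaneously for all such $u'$, that $\Gamma_{B'}(u')\succ0$ and that (9) holds with its left side evaluated at $u'$.

Differentiating in $u$ gives

$$\operatorname{tr}\Gamma_B(u')^2-\operatorname{tr}\Gamma_B(u)^2=-\frac2{\bar u}\big(\xi Z+\tilde O(\tau d^{-1/2})\big),\qquad Z=\tau-\varsigma\langle\Gamma^2\rangle.$$

We have $\tau\ge\langle\Gamma^2\rangle^{3/2}\ge(K/2)^{3/2}$, and $K\ge8$ on the upper side. Hence $Z\ge\tau/2$ and $|\tau/Z-1|\le2K/\tau$. Choose

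$$\xi=\frac\tau Z\Big(\frac Y{N_2}-\frac X{n_1}+\frac C\tau+d^{-1/5}\Big).$$

Then $\operatorname{tr}\Gamma_{B'}(u')^2\le\operatorname{tr}\Gamma_B(u)^2$, so $u'$ is admissible. The bounds on $\mathbb E_t\xi$ follow from those on $X$ and $Y$. ∎

### 6.5 Proof of Lemma 5

Let $u$ be the soft edge. All constants below are uniform in $u$.

The eigenvalues outside $[1/\rho,1/\gamma]$ have mass at most $2\theta$, so they contribute at most $\sqrt{2\theta K}$ to $\langle\Gamma\rangle$. Those inside contribute to $\langle\Gamma\rangle$ and $\langle\Gamma^2\rangle$ the corresponding integrals against $\mu_*$, up to $O(\theta)$. Since $B\succeq\lambda_0I$, we also have $\langle J\rangle=1/(1+r)+O(\theta)$. Consequently,

$$N_1=\frac u{\bar u}\cdot\frac{\varsigma P_*(u)}{1+r}+O(\sqrt\theta),\qquad N_2=\frac u{\bar u}\,\varsigma Q_*(u)+O(\sqrt\theta).$$

By (3), $|Q_*(z)|=\sqrt a$ is possible only for $z\in[1/\rho,1/\gamma]$. Since $Q_*(\infty)=1$, connectedness gives $|Q_*|>\sqrt a$ at every nonzero point off this interval. Equation (3) also shows that $Q_*(u)$ has the sign of $1+a-1/u$, which is $\varsigma$.

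On the lower side, $u$ ranges over a compact subset of $(0,1/\rho)$. On the upper side it ranges over $[u_0,\infty)$, and the main terms above extend continuously to infinity. Using $P_*=1/Q_*$, we find that for small $\theta$ both $N_1$ and $N_2$ exceed some $\alpha>0$, and

$$\frac r{N_2}-\frac1{N_1}=\frac{\bar u}u\,(1+r)\,\frac{a-Q_*(u)^2}{|Q_*(u)|}+O(\sqrt\theta)\le-3\nu$$

for some $\nu>0$. Neither $\alpha$ nor $\nu$ needs to shrink with $\theta$.

If $u$ is beyond the floor, then $\langle\Gamma^2\rangle=K$. By the choice of $K$, the outside eigenvalues carry at least $K/2-O(\theta)$ of this amount. Their mass is at most $2\theta$, so Hölder's inequality bounds $\langle\Gamma^3\rangle$ below by a constant times $\theta^{-1/2}$. For small $\theta$, (5) gives $\mathbb E_t\xi\le-\nu$. ∎

## References

[1] N. Schraudolph, J. Yu and S. Günter. A stochastic quasi-Newton method for online convex optimization. AISTATS, 2007.

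[2] A. Lucchi, B. McWilliams and T. Hofmann. A variance reduced stochastic Newton method. arXiv:1503.08316.

[3] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[4] S. Y. Meng, S. Vaswani, I. Laradji, M. Schmidt and S. Lacoste-Julien. Fast and furious convergence: stochastic second order methods under interpolation. arXiv:1910.04920.

[5] A. Mokhtari and A. Ribeiro. RES: regularized stochastic BFGS algorithm. arXiv:1401.7625.

[6] A. Carlon, L. Espath and R. Tempone. Efficient stochastic BFGS methods inspired by Bayesian principles. arXiv:2507.07729.

[7] A. Mokhtari and A. Ribeiro. Global convergence of online limited memory BFGS. arXiv:1409.2045.

[8] P. Moritz, R. Nishihara and M. I. Jordan. A linearly-convergent stochastic L-BFGS algorithm. arXiv:1508.02087.

[9] R. Zhao, W. B. Haskell and V. Y. F. Tan. Stochastic L-BFGS: improved convergence rates and practical acceleration strategies. arXiv:1704.00116.

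[10] R. M. Gower and P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. arXiv:1602.01768.

[11] F. Hiai and D. Petz. *The Semicircle Law, Free Random Variables and Entropy*. American Mathematical Society, 2000.

[12] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26, 1989.

[13] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41, 2012.

[14] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. Ann. Probab. 41, 2013.

[15] D. Chafaï and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. arXiv:1509.02231.

[16] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. Math. USSR-Sbornik 1, 1967.
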